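\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathrm I}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\APP}{\mathrm{APP}}
\newcommand{\DCIC}{\mathrm{DCIC}}
\newcommand{\Nc}{N_{\mathrm{col}}}
\newcommand{\Nm}{N_{\mathrm{mod}}}
\newcommand{\hmu}{\widehat\mu}

\title{When Can a Complexity-Guided Model Search Stop?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code-length penalty gives an oracle inequality for every design, but a search
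that relies on it must rule out the models it has not fitted. We determine what
this costs in all-subset selection with rank-based code lengths. With sample size
$n$, penalty level $\lambda$, confidence $1-\delta$ and oracle benchmark $R$, the
search can stop after $e^{O(D)}$ models, where
$D\asymp\{R+\sqrt{n\log(1/\delta)}\}/\lambda$, and still return the exact minimizer
of the criterion. The previous bound was $e^{O(n/\lambda)}$. When there are enough
variables, no algorithm improves the order of this exponent, and its square-root
term must be paid on every input, including pure noise. For guarantees in
expectation, we find the exact limit law of the optimal search size. Requiring
exponential deviation bounds, or allowing an unknown variance, restores the exponent
$n/\lambda$. For polynomially many variables, we give a procedure that is valid for
all designs and runs in time $\exp\{O(\log n+D^2/n)\}$ on Gaussian ones. A reduction
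shows that the exponent $D^2/n$ is optimal up to logarithms, conditionally on the
hardness of negative-spike sparse PCA.
\end{abstract}

\section{Introduction}

A model search has to find a good model, and it has to establish that nothing left
unexamined is much better. \citet{zly} recently used Kraft code lengths for both
purposes. Their Descriptive-Complexity Information Criterion (DCIC) satisfies an
oracle inequality without design conditions, and the same code lengths confine the
search to $\exp(cn/\lambda)$ models at penalty level $\lambda$. This budget does not
shrink when the problem is easy. Its exponent has order $n/\lambda$ even if the
first model fitted is the true one. Their implementation therefore tightens the
budget heuristically and halts once the selected model has stopped changing.

\subsection{Three questions}

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2.5em]
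\item After a good model has been found, how much longer must any search continue
in order to keep an oracle inequality that holds for all designs?
\item Such an inequality can be stated in expectation, at one confidence level, or
at all levels at once. Does the choice affect the amount of computation?
\item If the design is small enough to read in full, can a procedure be valid for
every design and fast on the well-conditioned ones?
\end{enumerate}

These questions concern the running time on easy inputs of a procedure that must be
correct on all inputs. Worst-case hardness of subset selection does not answer them,
and neither do fast methods whose guarantees presuppose a favorable design.

\subsection{A stopping framework and main results}

Let $y=\mu+\xi$, where $\mu\in\R^n$ is arbitrary and $\xi\sim N(0,\I_n)$. The columns
$x_1,\dots,x_p$ of $X\in\R^{n\times p}$, $p\ge2$, are listed according to a ranking
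that does not depend on $\xi$. For $S\subseteq[p]$, put
\[
C_j:=1+\log j+2\log\log(j+2),\qquad C_S:=\sum_{j\in S}C_j .
\]
Then $\sum_je^{-C_j}\le1$, and
\begin{equation}\label{eq:kraft}
\sum_Se^{-C_S}\le e,\qquad \#\{S:C_S\le t\}\le e^{1+t},\qquad
C_S\ge\max\{|S|,\,|S|\log|S|\}.
\end{equation}
Let $P_S$ be the projection onto the span of the columns in $S$. Write
$\RSS(S)=\|y-P_Sy\|^2$ and $\APP(S)=\|\mu-P_S\mu\|^2$, and define
\begin{gather*}
\DCIC_\lambda(S):=\RSS(S)+\lambda C_S,\qquad Q_\lambda(S):=\APP(S)+\lambda C_S,\\
R_\lambda=R_\lambda(X,\mu):=\min_SQ_\lambda(S).
\end{gather*}
This is the criterion in Section~5 of \citet{zly}, with the dimension penalty
$\eta_n=\lambda$ absorbed into the code. Up to a factor between $1-1/\lambda$ and
$1$, their index of resolvability is $R_\lambda/n$.

A \emph{procedure} observes $y$, reads columns of $X$ in any adaptive and possibly
randomized order, and returns any vector $\hmu\in\R^n$. We call it
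\emph{$(\lambda,r,\delta)$-valid} if
\begin{equation}\label{eq:valid}
\Pr\nolimits_{X,\mu}\bigl\{\|\hmu-\mu\|^2>2R_\lambda(X,\mu)+r\bigr\}\le\delta
\qquad\text{for all }X\text{ and }\mu .
\end{equation}
The leading constant $2$ follows their Theorem~3.1. Let $\Nc$ be the number of
distinct columns read. It is a lower bound on the running time. For a procedure
that fits models, let $\Nm$ be the number fitted.

First, we show that the optimal logarithmic search size has order
\[
\frac{R_\lambda+\sqrt{n\log(1/\delta)}}{\lambda},
\]
as long as this does not exceed $\log p$. The upper bound counts models and the
lower bound counts columns. The lower bound rests on the fact that a valid procedure
certifies its own loss by stopping.

Second, the form of the guarantee changes the exponent, as
Table~\ref{tab:summary} shows. For guarantees in expectation, one procedure has
asymptotically the stochastically smallest search size, and we identify its limit
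law.

\begin{table}[ht]
\centering
\caption{Optimal logarithmic search size on pure noise, for sufficiently large $p$.
Here $Z\sim N(0,1)$ and $\psi(z)=\max_{\theta\ge0}\theta\,\Phi(z-\theta)$. All four
results are unconditional.}\label{tab:summary}
\medskip
\begin{tabular}{ll}
\toprule
Required oracle inequality & $\log$ search size\\
\midrule
In expectation & $\sim\psi(Z)\sqrt{n/2}\,/\lambda$\\
At one level $\delta$ & $\asymp\sqrt{n\log(1/\delta)}/\lambda$\\
At one level $\delta$, variance in $[1-v,1]$ & $\asymp\{vn+\sqrt{n\log(1/\delta)}\}/\lambda$\\
At all levels, with remainder $O(\log(4/\delta))$ & $\asymp n/\lambda$\\
\bottomrule
\end{tabular}
\end{table}

Third, when $p$ is polynomial in $n$, enumeration can be replaced by a certificate
for the design. The resulting procedure is valid for all designs. On Gaussian
designs it runs in polynomial time for sparsity up to $\sqrt{n/\log n}$, and in
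subexponential time beyond. The matching lower bound here is a reduction, and its
consequences depend on a hardness hypothesis.

\subsection{Related literature}

Oracle inequalities for code-length penalties go back to \citet{barron} and
\citet{birge}, and search in order of description length to \citet{levin}.
\citet{agarwal} study model selection under a computational budget fixed in advance.
Here the guarantee is fixed, and the computation it requires is the unknown.

The closest statistical work is on early stopping. For nested spectral cut-off
estimators, \citet{bhr} show that stopping by the residual norm incurs a remainder
of order $\sqrt n$ in our units, and that sequential adaptation fails below this
scale. \citet{stank} treats a greedy path in high dimensions. We use the residual
norm in the same way. Our benchmark, however, ranges over all subsets, our lower
bounds allow any order of access, and we obtain the dependence on $\delta$ and the
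limit law. The scale $\sqrt n$ is that of honest confidence balls \citep{li}, and
\citet{baraud} showed how an uncertain variance enlarges such balls. Our lower
bounds connect search size to these classical obstructions.

On the computational side, \citet{kz} certify restricted isometry by inspecting
small subsets. \citet{wbp} and \citet{dkwb} give evidence that this task is hard for
sparsity beyond $\sqrt n$. \citet{kkmr} and \citet{bdt} derive hardness of sparse
regression from negative-spike sparse PCA by using one coordinate as the response.
We borrow both the certificate and this embedding. The new point is which sparsity
level has to be certified, and that the cost is incurred on an independent Gaussian
design even when there is no signal. Asking for correctness on all inputs and
efficiency on typical ones is also the idea behind testable learning \citep{rv}.

\subsection{Notation and Organization}

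Norms are Euclidean, $\Phi$ is the standard normal distribution function, and
$\log0:=0$. For $\delta\in(0,1)$, we write
\[
L:=\log(8/\delta),\qquad H:=\min\bigl\{n,\sqrt{n\log(1/\delta)}\bigr\}.
\]
We fix a minimizer $S^\circ$ of $Q_\lambda$. Constants $c,c',c_1,\dots$ are positive
and absolute unless a dependence is indicated.

Section~\ref{sec:upper} gives the stopping rule and Section~\ref{sec:lower} the
lower bounds. Section~\ref{sec:law} derives the limit law, Section~\ref{sec:poly}
treats polynomially many variables, and Section~\ref{sec:end} concludes. Proofs are
in the appendices.

\section{A valid stopping rule}\label{sec:upper}

If $B$ is the smallest criterion value found so far, the inequality $\RSS\ge0$
excludes the models with $C_S>B/\lambda$. But a model with a short code cannot fit
much of the noise, so nearly $n$ can be subtracted from $B$. Define
\[
t(B):=\frac{5}{4\lambda}\bigl(B-n+2\sqrt{nL}+13L\bigr),\qquad
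D:=\frac{1.5R_\lambda+5\sqrt{nL}+35L}{\lambda}.
\]

\begin{algo}\label{alg:one}
Fit the models in nondecreasing order of $C_S$, starting from $\emptyset$, and record
the smallest value $B$ of $\DCIC_\lambda$. Stop when the list ends or the next model
has $C_S>t(B)$. Return $\hmu=P_{\widehat S}y$, where $\widehat S$ attains $B$.
\end{algo}

\begin{theorem}\label{thm:upper}
Let $\lambda\ge100$. For every $X$ and $\mu$, with probability at least $1-\delta$,
the model $\widehat S$ minimizes $\DCIC_\lambda$ over all subsets, and
\[
\|\hmu-\mu\|^2\le1.5R_\lambda+36L,\qquad \Nc\le\Nm\le e^{1+D}.
\]
In particular, Algorithm~\ref{alg:one} is $(\lambda,40L,\delta)$-valid.
\end{theorem}

Since $R_\lambda\le\|\mu\|^2$, we recover $\exp(cn/\lambda)$ when $\|\mu\|^2$ and $L$
are $O(n)$. When $R_\lambda=O(\sqrt n)$ and $\delta$ is fixed, the exponent falls
to $O(\sqrt n/\lambda)$. We have not optimized the numerical constants.

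\begin{remark}\label{rem:var}
The bounds on the loss and on $\Nm$ use only the Kraft bound and
$\operatorname{rank}(P_S)\le C_S$. They apply to group and multi-class lists once
the dimension is added to the code. If the noise variance is only known to lie in
$[1-v,1]$, replace the term $-n$ in $t(B)$ by $-(1-v)n$. The same proof applies,
with $D$ increased by $5vn/(4\lambda)$.
\end{remark}

\section{Lower bounds for every procedure}\label{sec:lower}

A column that has not been read might be the mean itself. A procedure that skips
many of the first $J$ columns must therefore already be about as accurate as a
one-variable model of rank $J$.

\begin{lemma}\label{lem:plant}
Let $0\le m<J\le p$ and $\nu\in\R^n$, and let $X^{(j)}$ be $X$ with its $j$th column
replaced by $\nu$. Then $R_\lambda(X^{(j)},\nu)\le\lambda C_J$ for $j\le J$. For
every procedure, every noise law and every measurable $f\ge0$,
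\[
\Bigl(1-\frac mJ\Bigr)\,\E_{X,\nu}\bigl[f(\|\hmu-\nu\|^2)\mathbf 1\{\Nc\le m\}\bigr]
\le\max_{j\le J}\E_{X^{(j)},\nu}f(\|\hmu-\nu\|^2).
\]
\end{lemma}

For a valid procedure, this gives
\begin{equation}\label{eq:ball}
\sup_{X,\nu}\ \Pr\nolimits_{X,\nu}
\bigl\{\Nc\le J/2,\ \|\hmu-\nu\|^2>2\lambda C_J+r\bigr\}\le2\delta .
\end{equation}
Stopping early thus announces a confidence ball that must be honest over all of
$\R^n$.

\begin{theorem}\label{thm:lower}
Consider a $(\lambda,r,\delta)$-valid procedure. Let $J\in[p]$ and
$h:=2\lambda C_J+r$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $h\le H/8$, then for every $X$ and $\mu$,
\[
\Pr\nolimits_{X,\mu}(\Nc\le J/2)\le2\delta^{1/3}+e^{-n/16}.
\]
\item Suppose that \eqref{eq:valid} also holds under $N(0,(1-v)\I_n)$ noise, where
$0<v\le1/2$. If $h\le vn/4$, then for every $X$ and $\mu$, under unit-variance noise,
\[
\Pr\nolimits_{X,\mu}(\Nc\le J/2)\le2\delta+e^{-n/16}.
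\]
\item If $h\le n/4$, then some $(X,\mu)$ with $R_\lambda\le\lambda C_J$ satisfies
\[
\Pr\nolimits_{X,\mu}(\Nc\le J/4)\le1/4+\delta+e^{-n/16}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) hold at every instance. There is no design or signal, however
favorable, on which these costs can be avoided.

\begin{corollary}\label{cor:order}
There is a constant $c$ with the following property. Let $\lambda\ge100$,
$\delta\le10^{-3}$, $L\le cn$ and $0\le R\le cn$, and suppose that
$d:=(R+\sqrt{nL})/\lambda$ lies in $[1/c,\log p]$. Then
\[
\inf\ \sup_{(X,\mu):\,R_\lambda(X,\mu)\le R}\operatorname{median}(\log\Nc)\asymp d,
\]
where the infimum is over all $(\lambda,40L,\delta)$-valid procedures.
\end{corollary}

The exact DCIC minimizer satisfies \eqref{eq:valid} for all $\delta$ at once, with
$r=c_0\log(4/\delta)$. No procedure can keep this property and improve the order of
the exponent $n/\lambda$ at any instance, provided $p$ is large enough.

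\begin{corollary}\label{cor:all}
Suppose that one procedure is $(\lambda,c_0\log(4/\delta),\delta)$-valid for every
$\delta\in(0,1)$. There is $c>0$, depending only on $c_0$, such that for every
$J\in[p]$ with $\lambda C_J\le cn$ and every $(X,\mu)$,
\[
\Pr\nolimits_{X,\mu}(\Nc\le J/2)\le3e^{-cn}.
\]
\end{corollary}

\section{The limit law of the optimal search size}\label{sec:law}

Let $\lambda$ and $p$ depend on $n$, with
\begin{equation}\label{eq:regime}
\lambda\to\infty,\qquad \lambda=o(\sqrt n),\qquad \lambda\log p/\sqrt n\to\infty .
\end{equation}
Call a sequence of procedures \emph{valid in expectation} if
\[
\sup_{X,\mu}\bigl\{\E_{X,\mu}\|\hmu-\mu\|^2-2R_\lambda(X,\mu)\bigr\}\le o(\sqrt n).
\]
Define
\[
\psi(z):=\max_{\theta\ge0}\theta\,\Phi(z-\theta)=\max_{w\in\R}\,(z-w)\Phi(w).
\]
This function is convex and strictly increasing. With $Z\sim N(0,1)$, it satisfies
$z_+/2\le\psi(z)\le\E(z-Z)_+$, so it maps $\R$ onto $(0,\infty)$.

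\begin{theorem}\label{thm:law}
Assume \eqref{eq:regime}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every sequence of procedures that is valid in expectation, every sequence
of instances $(X,\mu)$ and every $t>0$,
\[
\limsup_{n\to\infty}\Pr\bigl\{\lambda\sqrt{2/n}\,\log\Nc\le t\bigr\}
\le\Pr\{\psi(Z)\le t\}.
\]
\item Given $0\le b_n=o(\sqrt n)$, there is a sequence of model searches, valid in
expectation, such that along every sequence of instances with $R_\lambda\le b_n$,
\[
\lambda\sqrt{2/n}\,\log\Nm\ \xrightarrow{\ d\ }\ \psi(Z).
\]
The same limit holds for $\Nc$.
\end{enumerate}
\end{theorem}

To interpret $\psi$, suppose that a search stops whenever its standardized residual
is below $z$. An unread variable carrying energy $\theta\sqrt{2n}$ is then missed
with probability about $\Phi(z-\theta)$. The worst expected loss from such a miss is
$\psi(z)\sqrt{2n}$, and it must be covered by twice the penalty of that variable.
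Since $\psi(0)\approx0.170$, the optimal median of the logarithmic search size is
about $0.120\sqrt n/\lambda$.

\section{Polynomially many variables}\label{sec:poly}

The bounds of Section~\ref{sec:lower} saturate once all columns have been read. We
now count elementary operations on real numbers, with Gaussian variates available at
unit cost. A \emph{Gaussian design} has independent $N(0,1)$ entries.

\subsection{Local search with a certificate}

Rescale the nonzero columns to unit norm. Let $\phi_\ell$ be the smallest eigenvalue
among the Gram matrices of all sets of $\ell$ columns. Call a model
\emph{$\lambda$-stable} if no single addition or deletion lowers $\DCIC_\lambda$ by
more than $\lambda/100$.

\begin{algo}\label{alg:two}
Put $\lambda_i=2^i\lambda$, and let $M\ge0$ be the first index with
$\lambda_M\ge\|y\|^2$.
\begin{enumerate}
\item Set $S_M=\emptyset$. For $i=M-1,\dots,0$, start from $S_{i+1}$ and make single
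additions or deletions that lower $\DCIC_{\lambda_i}$ by more than $\lambda_i/100$,
until a $\lambda_i$-stable model $S_i$ is reached.
\item Let $k=\max\bigl(\{2\}\cup\{|S|:C_S\le2t(\DCIC_\lambda(S_0))\}\bigr)$. For
$\ell=2,\dots,k$, check by enumeration whether
$1-\phi_\ell\le(\ell-1)/\{20(k-1)\}$. At the first success, return $P_{S_0}y$.
\item If no check succeeds, run Algorithm~\ref{alg:one}.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:fast}
For $\lambda\ge100$, Algorithm~\ref{alg:two} is $(\lambda,40L,\delta)$-valid.
Moreover, let $p\le n^A$ and let $n$ be sufficiently large in terms of $A$. With
probability at least $1-1/n$, a Gaussian design has the following property. For
every $\mu$ with $D\le c_An$, with probability at least $1-\delta$, the running time
is at most
\[
\log(2+\|y\|^2)\,\exp\bigl\{c_A'(\log n+D^2/n)\bigr\}.
\]
\end{theorem}

An $s$-sparse mean has $R_\lambda\le\lambda sC_p$. The time is therefore polynomial
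when $s\lesssim\sqrt{n/\log n}$ and $\delta\ge n^{-A}$. The residual rules out the
models with code length above roughly $\sqrt n$, and subsets of bounded size certify
the design up to roughly the same scale.

\subsection{A reduction from sparse PCA}

Let $q=\lfloor p/2\rfloor$ and $1\le k\le q$. The \emph{negative-spike problem} is to
decide, from a matrix $(u,X')\in\R^{n\times(1+q)}$, between two hypotheses. Under
$\mathsf H_0$, its entries are independent $N(0,1)$. Under $\mathsf H_1$, a vector
$b\in\{0,\pm1\}^q$ with $k$ nonzero entries is drawn uniformly, and the rows are then
independent $N(0,\I-\rho\zeta\zeta^\top)$, where
\[
\zeta=\frac{(1,b)}{\sqrt{k+1}},\qquad \rho=1-\frac1{100(k+1)} .
\]

\begin{theorem}\label{thm:reduce}
Consider a $(\lambda,r,\delta)$-valid procedure and put $h:=2\lambda kC_p+r$.
Suppose that, on a Gaussian design, it halts within time $\tau$ with probability at
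least $1/2$ in one of the following settings:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mu=0$, and $h\le H/10$;
\item $\mu=0$, $h\le n/10$, and \eqref{eq:valid} also holds under $N(0,\I_n/2)$ noise;
\item $\mu=X_{[s]}\beta$ with an independent $\beta\sim N(0,\I_s/n)$, and
$50h\le s\le\min(p/2,n/16)$.
\end{enumerate}
Then a test running in time $O(\tau+np)$ accepts $\mathsf H_0$ with probability at
least $1/2-o(1)$ under $\mathsf H_0$ and at most $\delta^{1/3}+o(1)$ under
$\mathsf H_1$. Here $n\to\infty$, and in \textup{(iii)} also $s\to\infty$.
\end{theorem}

The low-degree heuristic predicts that such a test needs time
$\exp\{k^2/(n\operatorname{polylog}n)\}$ when $q\ge k^2$ is polynomial in $n$ and
$\delta\le1/100$; compare \citet{dkwb}, \citet{kkmr} and \citet{bdt}.
Lemma~\ref{lem:low} gives the low-degree calculation for our version. The prediction
itself is an unproved hypothesis.

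Assume it, and let $n^2\le p\le n^A$, $r=40L$ and $R,L\le cn$. The instances in (iii)
have $R_\lambda\le\|\mu\|^2\le4s$ with high probability. Taking $k$ as large as (i)
or (iii) allows shows that the logarithmic running time over instances with
$R_\lambda\le R$ is at least $(R^2+nL)/(\lambda^2n)$, up to logarithmic factors. This
matches Theorem~\ref{thm:fast}. By (ii), an unknown variance raises the exponent to
$n/\lambda^2$ even on pure noise. By contrast, not knowing the variance leaves the
order of the risk unchanged outside the ultra-high-dimensional regime \citep{ghv}.

\section{Conclusion and Discussion}\label{sec:end}

A search with a design-free oracle inequality can stop once the penalty of the
remaining models exceeds an honest bound on its current loss. Up to constants in the
exponent, it cannot stop sooner while unread variables remain. The cost of stopping
is therefore governed by loss estimation, which explains its sensitivity to the
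confidence level and to knowledge of the variance.

Our unconditional lower bounds cannot exceed $p$. For strongly correlated designs
with polynomially many variables, we have not determined where the optimal exponent
lies between $D^2/n$ and $D$. We have also assumed Gaussian noise and a ranking
chosen independently of it.

\appendix

\section{Proofs of main results}

Let $W$ be the variable in Lemma~\ref{lem:unif}, and define the event
\[
\mathcal G:=\bigl\{W\le L,\ \ n-2\sqrt{nL}\le\|\xi\|^2\le n+2\sqrt{nL}+2L\bigr\}.
\]
By that lemma and \eqref{eq:lm}, $\Pr(\mathcal G^c)\le(2e+2)e^{-L}\le\delta$. On
$\mathcal G$, inequality \eqref{eq:u2} gives, for $\lambda\ge100$ and all $S$,
\begin{equation}\label{eq:sand}
\lambda C_S\le Q_\lambda(S)\le\lambda\,t(\DCIC_\lambda(S))
\le1.5Q_\lambda(S)+5\sqrt{nL}+35L .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Work on $\mathcal G$, and let $B$ be the final recorded value. If $S$ was not fitted,
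then $t(\DCIC_\lambda(S))\ge C_S>t(B)$, so $\DCIC_\lambda(S)>B$. Hence $\widehat S$ is
a global minimizer. The loss bound follows from \eqref{eq:u4} with $T=S^\circ$ and
\eqref{eq:u3}.

A model that comes no later than $S^\circ$ has $C_S\le R_\lambda/\lambda\le D$. A
model fitted after $S^\circ$ has $C_S\le t(\DCIC_\lambda(S^\circ))\le D$ by
\eqref{eq:sand}. Thus $\Nm\le e^{1+D}$ by \eqref{eq:kraft}. Finally, $\{j\}$ precedes
every other model containing $j$, so $\Nc\le\Nm$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:plant} and Theorem~\ref{thm:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:plant}]
The model $\{j\}$ fits $\nu$ exactly in $X^{(j)}$, which gives the first claim. Run
the procedure on $X$ and on each $X^{(j)}$ with the same $y$ and the same internal
randomness. If the run on $X$ reads at most $m$ columns, it coincides with at least
$J-m$ of the other $J$ runs. Sum $f(\|\hmu-\nu\|^2)$ over these $J$ runs and take
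expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Generate $(\nu,y)$ as in Lemma~\ref{lem:hide} with $a^2=H/(2n)\le1/2$, and run the
procedure on $(X,y)$. The run has the law it has at the instance $(X,\mu)$. Since
$h\le a^2n/4$, we have $\Pr(\|\hmu-\nu\|^2\le h)\le e^{-n/16}$. Conditioning on $\nu$
and combining \eqref{eq:ball} with Lemma~\ref{lem:hide}(c) gives
\[
\Pr\bigl(\Nc\le J/2,\ \|\hmu-\nu\|^2>h\bigr)\le\sqrt{2\delta}\,e^{na^4/3}
\le\sqrt{2\delta}\,\delta^{-1/12}\le2\delta^{1/3}.
\]
Add the two bounds.

(ii) Use $a^2=v$. Lemma~\ref{lem:plant} now gives \eqref{eq:ball} directly for noise
variance $1-a^2$, so the last probability is at most $2\delta$.

(iii) Fix any $X$. Draw $\nu\sim N(0,\I_n)$ and an independent uniform $j\in[J]$, and
put $y=\nu+\xi$ and $m=\lfloor J/4\rfloor$. Couple the runs on $X$ and $X^{(j)}$. The
probability that $j$ is among the first $m$ distinct columns read on $X$ is at most
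$1/4$. Outside this event, if the run on $X^{(j)}$ reads at most $m$ columns, the two
outputs agree. The output on $X^{(j)}$ has loss above $n/4$ with probability at most
$\delta$. Given $y$, the law of $\nu$ is $N(y/2,\I_n/2)$, so by \eqref{eq:small} the
output on $X$ has loss at most $n/4$ with probability at most $e^{-n/16}$. The claimed
bound thus holds on average over $(j,\nu)$, and hence for some instance
$(X^{(j)},\nu)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:order} and~\ref{cor:all}}
\begin{proof}[Proof of Corollary~\ref{cor:order}]
Theorem~\ref{thm:upper} gives the upper bound, since $1+D\lesssim d$. For the lower
bound, let $J=\lceil e^{d/200}\rceil$. If $c$ is small, then $J\le p$,
$C_J\le d/100$ and $e^{-n/16}\le1/10$.

If $R\ge\sqrt{nL}$, then $\lambda C_J\le R$ and $2\lambda C_J+40L\le n/4$, so
Theorem~\ref{thm:lower}(iii) applies. Otherwise
$2\lambda C_J+40L\le(0.04+40\sqrt c)\sqrt{nL}$. Since $H\ge0.8\sqrt{nL}$ for
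$\delta\le10^{-3}$, this is at most $H/8$, and part (i) applies at $\mu=0$. In both
cases $\Pr(\Nc\le J/4)<1/2$, and $\log(J/4)\gtrsim d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Take $\delta=e^{-\kappa^2n}$ with $\kappa=\min\{1,1/(32c_0)\}$. Then $H=\kappa n$, and
$c_0\log(4/\delta)\le H/16$ for all large $n$. If $\lambda C_J\le\kappa n/32$,
Theorem~\ref{thm:lower}(i) gives the bound $2e^{-\kappa^2n/3}+e^{-n/16}$. Decreasing
$c$ makes the claim trivial for the remaining values of $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
\textbf{Lower bound.} Let $m=\lfloor\exp(t\sqrt{n/2}/\lambda)\rfloor$ and
$J=\lceil m\log m\rceil$. The event in the theorem is $\{\Nc\le m\}$. By
\eqref{eq:regime}, $m/J\to0$, $J\le p$ eventually, and
$2\lambda C_J=(t+o(1))\sqrt{2n}$. Lemma~\ref{lem:plant} yields
\[
\sup_\nu\E_{X,\nu}\bigl[\|\hmu-\nu\|^2\mathbf 1\{\Nc\le m\}\bigr]\le(t+o(1))\sqrt{2n}.
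\]
Fix $\theta>0$, and average over $\nu\sim N(\mu,a^2\I_n)$ with
$a^2=\theta\sqrt{2/n}$. Then $y$ has law $\mathbb P_1=N(\mu,(1+a^2)\I_n)$. Given $y$
and the internal randomness, the expected loss is at least the total posterior
variance $na^2/(1+a^2)=(\theta+o(1))\sqrt{2n}$. Therefore
\begin{equation}\label{eq:p1}
\mathbb P_1(\Nc\le m)\le t/\theta+o(1).
\end{equation}

Let $\mathbb P_0=N(\mu,\I_n)$, and suppose that
$\limsup\mathbb P_0(\Nc\le m)>\Phi(z)$. The event
$A=\{\|y-\mu\|^2\le n+z\sqrt{2n}\}$ satisfies $\mathbb P_0(A)\to\Phi(z)$ and
$\mathbb P_1(A)\to\Phi(z-\theta)$. The ratio $d\mathbb P_1/d\mathbb P_0$ increases
with $\|y-\mu\|$. By the Neyman--Pearson lemma,
$\mathbb P_1(\Nc\le m)\ge\mathbb P_1(A)$ along a subsequence. With \eqref{eq:p1}, this
gives $\theta\Phi(z-\theta)\le t$ for every $\theta>0$, that is, $\psi(z)\le t$. Hence
$\limsup\mathbb P_0(\Nc\le m)\le\Phi(\psi^{-1}(t))$.

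\medskip\noindent
\textbf{The procedure.} Put $\lambda'=\sqrt\lambda$ and $\gamma=\sqrt{7/\lambda'}$, so
that $\gamma\to0$ and $1/\gamma=o(\sqrt n)$. First fit the family
$\mathcal E_0=\{S:\lambda C_S\le b_n\}$ and compute
\[
Z_n:=\frac{\min_{S\in\mathcal E_0}\DCIC_{\lambda'}(S)-n}{\sqrt{2n}} .
\]
Then fit all further models with $2\lambda C_S\le(1+\epsilon_n)\sqrt{2n}\,\psi(Z_n)$,
where $\epsilon_n\to0$ is chosen below. Return the fit that minimizes
$\DCIC_{\lambda'}$ over the family $\mathcal E$ of all fitted models.

\medskip\noindent
\textbf{Validity.} All estimates in this step are uniform in $(X,\mu)$. For large
$n$, \eqref{eq:u1} gives
\begin{equation}\label{eq:fine}
\bigl|\DCIC_{\lambda'}(S)-\|\xi\|^2-Q_{\lambda'}(S)\bigr|
\le\gamma Q_{\lambda'}(S)+5W/\gamma\qquad\text{for all }S.
\end{equation}
With $\kappa=(1+\gamma)/(1-\gamma)$, this and \eqref{eq:u3} imply
\begin{equation}\label{eq:risk}
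\E\|\hmu-\mu\|^2\le\kappa\,\E\min_{S\in\mathcal E}Q_{\lambda'}(S)+o(\sqrt n).
\end{equation}
Let $Q_0=\min_{S\in\mathcal E_0}Q_{\lambda'}(S)$, which is deterministic, and put
\[
\theta=\frac{(1-\gamma)Q_0}{\sqrt{2n}},\qquad
U=\frac{\|\xi\|^2-n-5W/\gamma}{\sqrt{2n}} .
\]
By \eqref{eq:fine}, $Z_n\ge U+\theta$. The distribution function of $U$ converges
uniformly to $\Phi$, and $\E U^2$ is bounded. By Chebyshev's inequality,
$\Pr(U<w)-\Phi(w)$ is also at most $c/(1+|w|)^2$. Taking the geometric mean of the
two bounds gives a sequence $e_n\to0$ with
\[
\Pr(U<w)\le\Phi(w)+\frac{e_n}{1+|w|}\qquad\text{for all }w.
\]
If $S^\circ=\emptyset$, it is always fitted. Otherwise define $z$ by
$(1+\epsilon_n)\sqrt{2n}\,\psi(z)=2\lambda C_{S^\circ}$. The event
$S^\circ\notin\mathcal E$ implies $Z_n<z$, and hence $U<z-\theta$. Since
$\theta\le z_++|z-\theta|$ and $z_+\le2\psi(z)$,
\[
\theta\Pr(S^\circ\notin\mathcal E)\le\psi(z)+e_n(z_++1)\le(1+2e_n)\psi(z)+e_n .
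\]
In either case,
\begin{align*}
\E\min_{S\in\mathcal E}Q_{\lambda'}(S)
&\le Q_{\lambda'}(S^\circ)+Q_0\Pr(S^\circ\notin\mathcal E)\\
&\le\APP(S^\circ)+2\lambda C_{S^\circ}
\Bigl\{\frac{\lambda'}{2\lambda}+\frac{1+2e_n}{(1-\gamma)(1+\epsilon_n)}\Bigr\}
+o(\sqrt n).
\end{align*}
Choose $\epsilon_n\to0$ so slowly that the expression in braces is at most
$1/\kappa$ for large $n$. Since $\kappa\le2$ eventually, \eqref{eq:risk} is at most
$2R_\lambda+o(\sqrt n)$.

\medskip\noindent
\textbf{Search size.} If $R_\lambda\le b_n$, then $S^\circ\in\mathcal E_0$ and
$Q_0\le b_n$. By \eqref{eq:fine}, $Z_n=(\|\xi\|^2-n)/\sqrt{2n}+o_P(1)$, which
converges in law to $Z$. By \eqref{eq:kraft},
\[
\lambda\sqrt{2/n}\,\log\Nm\le(1+\epsilon_n)\psi(Z_n)+o(1).
\]
As $\Nc\le\Nm$, part (i) supplies the matching lower bound for both counts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}
\begin{proof}
\textbf{Validity.} Work on $\mathcal G$, and write $t_0=t(\DCIC_\lambda(S_0))$. By
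\eqref{eq:sand}, both $\lambda C_{S_0}$ and $\lambda C_{S^\circ}$ are at most
$Q_\lambda(S_0)\le\lambda t_0$. Hence $|S_0\cup S^\circ|\le k$. If a check succeeds,
Lemma~\ref{lem:cert} gives $\phi_k\ge0.95$. Lemma~\ref{lem:local} and \eqref{eq:u3}
then bound the loss by $2R_\lambda+39L$. If no check succeeds, the proof of
Theorem~\ref{thm:upper} applies on the same event.

\medskip\noindent
\textbf{The design.} The smallest singular value of an $n\times\ell$ Gaussian matrix
is below $\sqrt n-\sqrt\ell-w$ with probability at most $e^{-w^2/2}$ \citep{ds}. The
same bound holds for the probability that a column has norm above $\sqrt n+w$. Taking
$w^2=6\ell\log(np)$ and a union bound shows that, with probability at least $1-1/n$,
\begin{equation}\label{eq:rip}
1-\phi_\ell\le c_1\sqrt{\ell\log(np)/n}\qquad\text{for all }\ell\in[p].
\end{equation}
Let $k_0=\max(\{2\}\cup\{|S|:C_S\le6D\})$. By \eqref{eq:kraft},
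\begin{equation}\label{eq:k0}
k_0\log n\le18D+2n^{1/3}\log n .
\end{equation}
Thus $\phi_{k_0}\ge0.95$ if $c_A$ is small and $n$ is large.

\medskip\noindent
\textbf{The path.} Write $Q_i,R_i$ for $Q_{\lambda_i},R_{\lambda_i}$. Note that
$R_{i+1}\le2R_i$ and $R_i/\lambda_i\le R_\lambda/\lambda$. We show by downward
induction that, on $\mathcal G$,
\begin{equation}\label{eq:ind}
Q_i(S_i)\le2R_i+36L .
\end{equation}
At $i=M$ the empty model is a global minimizer, so \eqref{eq:u4} applies. Suppose
that \eqref{eq:ind} holds at $i+1$. Then $Q_i(S_{i+1})\le4R_i+36L$. The criterion
decreases during stage $i$, so \eqref{eq:u4} gives $Q_i(S_i)\le6R_i+87L$. For a
minimizer $T$ of $Q_i$, it follows that
\[
C_{S_i\cup T}\le(7R_i+87L)/\lambda_i\le5D .
\]
Hence $|S_i\cup T|\le k_0$, and Lemma~\ref{lem:local} proves \eqref{eq:ind}. By
\eqref{eq:u2}, the criterion falls during stage $i$ by at most
$1.2Q_i(S_{i+1})+26L\le5\lambda_iD$. Each stage therefore makes at most $500D$ moves,
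each of polynomial cost. There are $O(\log(2+\|y\|^2))$ stages.

\medskip\noindent
\textbf{The certificate.} By \eqref{eq:sand} and \eqref{eq:ind}, $t_0\le3D$, so
$k\le k_0$. The check would thus succeed at $\ell=k$. Since
$(\ell-1)/(k-1)\ge\ell/(2k)$, inequality \eqref{eq:rip} shows that it also succeeds
at any $\ell\in\{2,\dots,k\}$ with $\ell\ge1600c_1^2k^2\log(np)/n$. Each check takes
$p^\ell$ tests of positive semidefiniteness. The total cost is
$\exp\{O_A(\log n+k_0^2\log^2n/n)\}$, and \eqref{eq:k0} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}
\begin{proof}
The test builds a design $X$ whose last $q$ columns are $X'$, together with a vector
$\nu$ and a response $y$. It runs the procedure for time $\tau$, and accepts
$\mathsf H_0$ if the procedure halts with $\|\hmu-\nu\|^2$ above a threshold. Columns
not specified below are fresh Gaussian vectors.

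Under $\mathsf H_1$, $u+X'b\sim N(0,\I_n/100)$. With probability $1-o(1)$ its squared
norm is at most $n/50$, and then
\begin{equation}\label{eq:planted}
2R_\lambda(X,au)+r\le a^2n/25+h\qquad\text{for all }a>0 .
\end{equation}

\medskip\noindent
\textbf{Cases (i) and (ii).} Take $a^2=H/(2n)$ in (i) and $a^2=1/2$ in (ii), so that
$h\le a^2n/5$. Set $\nu=au$ and $y=\nu+\sqrt{1-a^2}\,\xi'$, with $\xi'$ a fresh
standard Gaussian vector. Use the threshold $a^2n/4$.

Under $\mathsf H_0$, $X$ is a Gaussian design and $y$ is independent pure noise. By
Lemma~\ref{lem:hide}(b), the test accepts with probability at least
$1/2-e^{-n/16}$. Under $\mathsf H_1$, the right side of \eqref{eq:planted} is below
the threshold. Condition on $(u,X)$ satisfying \eqref{eq:planted}. In (i), validity
and Lemma~\ref{lem:hide}(c) bound the acceptance probability by
$\sqrt\delta\,\delta^{-1/12}\le\delta^{1/3}$. In (ii), validity at variance $1/2$
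bounds it by $\delta$.

\medskip\noindent
\textbf{Case (iii).} Draw $\beta\sim N(0,\I_s/n)$ and an $n\times s$ Gaussian matrix
$G$. With $w=\beta/\|\beta\|$, set
\[
X_{[s]}=uw^\top+G(\I_s-ww^\top),\qquad \nu=X_{[s]}\beta=\|\beta\|u,\qquad y=\nu+\xi .
\]
Use the threshold $s/10$.

Under $\mathsf H_0$, $X$ is a Gaussian design independent of $\beta$, so the input has
the law in (iii). Given $(X,y)$, the vector $\nu$ is Gaussian with covariance
\[
X_{[s]}\bigl(X_{[s]}^\top X_{[s]}+n\I_s\bigr)^{-1}X_{[s]}^\top .
\]
Since $s\le n/16$, all singular values of $X_{[s]}$ are at least $\sqrt n/2$ with
probability $1-o(1)$. This covariance then has $s$ eigenvalues of at least $1/5$. By
\eqref{eq:small}, the test accepts with probability at least $1/2-o(1)$.

Under $\mathsf H_1$, $\|\beta\|^2\le2s/n$ with probability $1-o(1)$. Then
\eqref{eq:planted} gives $2R_\lambda(X,\nu)+r\le2s/25+s/50=s/10$. By validity, the
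test accepts with probability at most $\delta+o(1)$.
\end{proof}

\section{Auxiliary Lemmas}

We use the bounds of \citet{lm}: for $t>0$,
\begin{equation}\label{eq:lm}
\Pr\bigl(\chi^2_d>d+2\sqrt{dt}+2t\bigr)\le e^{-t},\qquad
\Pr\bigl(\chi^2_d<d-2\sqrt{dt}\bigr)\le e^{-t}.
\end{equation}
Among balls of a given radius, a Gaussian law gives the largest mass to the one
centered at its mean \citep{anderson}. Thus, if a Gaussian vector $\nu$ has $d$
covariance eigenvalues of at least $\omega>0$, then
\begin{equation}\label{eq:small}
\sup_{z\in\R^n}\Pr\bigl(\|\nu-z\|^2\le\omega d/2\bigr)
\le\Pr(\chi^2_d\le d/2)\le e^{-d/16}.
\end{equation}

The first lemma is the usual Kraft union bound, as in \citet{birge} and \citet{zly}.

\begin{lemma}\label{lem:unif}
For every $(X,\mu)$ there is a random variable $W\ge0$, with
$\Pr(W>w)\le2e^{1-w}$, such that for all $S$ and all $\gamma>0$,
\begin{equation}\label{eq:u1}
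\bigl|\RSS(S)-\|\xi\|^2-\APP(S)\bigr|
\le\gamma\APP(S)+(2/\gamma+5)C_S+(2/\gamma+3)W.
\end{equation}
Moreover, for all $\lambda\ge100$ and all $S,T$,
\begin{gather}
\bigl|\DCIC_\lambda(S)-\|\xi\|^2-Q_\lambda(S)\bigr|\le Q_\lambda(S)/5+13W,\label{eq:u2}\\
\|P_Sy-\mu\|^2\le Q_\lambda(S)+3W,\label{eq:u3}\\
\DCIC_\lambda(S)\le\DCIC_\lambda(T)\ \Longrightarrow\
Q_\lambda(S)\le1.5Q_\lambda(T)+33W.\label{eq:u4}
\end{gather}
\end{lemma}
\begin{proof}
Let $W$ be the least $w\ge0$ such that, for all $S$,
\[
\langle\mu-P_S\mu,\xi\rangle^2\le2\APP(S)(C_S+w),\qquad\|P_S\xi\|^2\le5C_S+3w .
\]
For fixed $S$ and $w$, each inequality fails with probability at most $e^{-C_S-w}$.
This follows from the Gaussian tail bound, \eqref{eq:lm} and
$\operatorname{rank}(P_S)\le C_S$. Summing over $S$ with \eqref{eq:kraft} bounds the
tail of $W$. Now
\[
\RSS(S)-\|\xi\|^2-\APP(S)=2\langle\mu-P_S\mu,\xi\rangle-\|P_S\xi\|^2,
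\]
and Young's inequality gives \eqref{eq:u1}. Taking $\gamma=1/5$ gives \eqref{eq:u2},
and applying \eqref{eq:u2} to $S$ and $T$ gives \eqref{eq:u4}. Finally,
$\|P_Sy-\mu\|^2=\APP(S)+\|P_S\xi\|^2$ gives \eqref{eq:u3}.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $0<a^2\le1/2$, and let $g,\xi'$ be independent $N(0,\I_n)$ vectors. Put
$\nu=\mu+ag$ and $y=\nu+\sqrt{1-a^2}\,\xi'$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The law of $y$ is $N(\mu,\I_n)$.
\item If $\hmu$ is a function of $y$ and of independent randomness, then
$\Pr(\|\hmu-\nu\|^2\le a^2n/4)\le e^{-n/16}$.
\item For fixed $\nu$, a possibly randomized event of probability $\pi$ under
$N(\nu,\I_n)$ has probability at most $\sqrt\pi\,e^{na^4/3}$ under
$N(\nu,(1-a^2)\I_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. Given $y$, the vector $\nu$ is Gaussian with covariance
$a^2(1-a^2)\I_n\succeq(a^2/2)\I_n$, so (b) follows from \eqref{eq:small}. The
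likelihood ratio in (c) has second moment $(1-a^4)^{-n/2}\le e^{2na^4/3}$ under
$N(\nu,\I_n)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next argument follows the analysis of forward--backward selection by
\citet{tzhang}.

\begin{lemma}\label{lem:local}
Let $\lambda\ge100$ and let $S$ be $\lambda$-stable. If the normalized columns in
$S\cup T$ have a Gram matrix with all eigenvalues at least $0.95$, then
$Q_\lambda(S)\le2Q_\lambda(T)+36W$.
\end{lemma}
\begin{proof}
Let $\beta$ and $\beta'$ be the least-squares coefficients on $S$ and $T$, and let
$\varrho=y-X\beta$, which is orthogonal to the columns in $S$. Stability and
$C_j\ge1$ give
\begin{align*}
\langle x_j,\varrho\rangle^2&\le\RSS(S)-\RSS(S\cup\{j\})\le1.01\lambda C_j
&&(j\in T\setminus S),\\
\beta_j^2&\ge\RSS(S\setminus\{j\})-\RSS(S)\ge0.99\lambda C_j&&(j\in S).
\end{align*}
Expanding $\RSS(T)=\|\varrho-X(\beta'-\beta)\|^2$ yields
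\begin{align*}
\RSS(T)-\RSS(S)
&\ge\sum_{j\in T\setminus S}
\bigl\{0.95(\beta_j')^2-2\beta_j'\langle x_j,\varrho\rangle\bigr\}
+0.95\sum_{j\in S\setminus T}\beta_j^2\\
&\ge-1.07\lambda C_{T\setminus S}+0.94\lambda C_{S\setminus T}.
\end{align*}
Hence $\DCIC_\lambda(S)-0.06\lambda C_S\le\DCIC_\lambda(T)+0.07\lambda C_T$. By
\eqref{eq:u2}, $0.74Q_\lambda(S)\le1.27Q_\lambda(T)+26W$, which implies the claim.
\end{proof}

\begin{lemma}[after \citealp{kz}]\label{lem:cert}
For $2\le\ell\le k\le p$, we have $1-\phi_k\le(1-\phi_\ell)(k-1)/(\ell-1)$.
\end{lemma}
\begin{proof}
The claim is trivial if a column is zero. Otherwise write the Gram matrix of any $k$
columns as $\I+F$, where $F$ has zero diagonal. For $w\in\R^k$ and a uniformly random
$\ell$-subset $T$ of $[k]$,
\[
\frac{\ell(\ell-1)}{k(k-1)}\,w^\top Fw=\E\,w_T^\top F_{TT}w_T
\ge-(1-\phi_\ell)\frac\ell k\|w\|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
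In the negative-spike problem, let $\Lambda_{2d}$ be the projection of the likelihood
ratio onto the polynomials of degree at most $2d$ in $L^2(\mathsf H_0)$. If
$q\ge k^2$ and $d\le n/2$, then
\[
\|\Lambda_{2d}\|^2\le\exp(\omega+e^\omega-1),\qquad\omega=2\sqrt{dn}/k .
\]
In particular, $\|\Lambda_{2d}\|\to1$ when $d=o(k^2/n)$.
\end{lemma}
\begin{proof}
By the spiked Wishart formula of \citet{bkw}, $\|\Lambda_{2d}\|^2$ is the expectation
of the degree-$d$ Taylor polynomial of $(1-w)^{-n/2}$, evaluated at
$w=\rho^2\langle\zeta,\zeta'\rangle^2$ for two independent spikes. If $O$ is the
overlap of the supports of $b$ and $b'$, then $w\le(1+O)^2/k^2$. The polynomial is at
most
\[
\sum_{i\le d}\frac{(nw)^i}{i!}\le\sum_{i\ge0}\frac{(dnw)^i}{(i!)^2}
\le e^{2\sqrt{dnw}}\le e^{\omega(1+O)} .
\]
The moment generating function of the hypergeometric variable $O$ is at most the
binomial one, so $\E e^{\omega O}\le\exp\{(k^2/q)(e^\omega-1)\}$.
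\end{proof}

\end{document}
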